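# An Asymptotic Approximation Scheme in O(n log n) Time for Stochastic Bin Packing with Independent Normal Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stochastic bin packing problem (SBPP), $n$ items of random size are distributed over as few bins as possible, and each bin may overflow with probability at most $\varepsilon$. We study independent, normally distributed sizes with nonnegative means and $\varepsilon\le 1/2$. For $\varepsilon<1/2$, Martinovic and Selch obtain $2\cdot OPT-1$ bins in $\mathcal O(n\log n)$ arithmetic steps. We show that, for every fixed $\delta>0$, a deterministic algorithm of the same complexity obtains $(1+\delta)\cdot OPT+1$ bins, without relaxing the capacity or the overflow probability. In particular, the absolute ratio $3/2$, which is best possible unless $\mathcal P=\mathcal{NP}$, is attained in $\mathcal O(n\log n)$ steps. For $\varepsilon<1/2$, we also prove that every deterministic algorithm with an asymptotic ratio below 2 needs $\Omega(n\log n)$ steps in the same model, and that no asymptotic fully polynomial scheme exists unless $\mathcal P=\mathcal{NP}$. The constant in our running time is doubly exponential in a polynomial of $1/\delta$, so the contribution is theoretical.

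*Keywords:* Cutting and Packing, Stochastic Bin Packing Problem, Approximation Scheme, Lower and Upper Bounds, Normal Distribution

## 1. Introduction

The *bin packing problem (BPP)* asks for a partition of $n$ items into a minimum number of bins of capacity one. An absolute approximation ratio below $3/2$ is $\mathcal{NP}$-hard to achieve [8], but large instances can be approximated very well. Fernandez de la Vega and Lueker [7] reach every asymptotic ratio $1+\delta$ in linear time, and Karmarkar and Karp [13] give an *asymptotic fully polynomial-time approximation scheme (AFPTAS)*.

When jobs are assigned to servers, their demands are often unknown at the time of the decision. This leads to the *stochastic bin packing problem (SBPP)* [14], in which the sizes are independent random variables and every bin has to meet a chance constraint. The normal distribution is a standard model in server consolidation [1, 3, 16, 21]. The load of a bin is then its total mean plus a multiple of the square root of its total variance. Which of two items takes up more room therefore depends on the other items in the bin. As a result, there is no fixed order of the items to which the grouping techniques of [7, 13] could be applied.

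To our knowledge, the best published ratio for this problem is 2. In particular, Martinovic and Selch [16, Theorems 16 and 17] prove the bound $2\cdot OPT-1$ for two algorithms of complexity $\mathcal O(n\log n)$. Further results are reviewed at the beginning of Sect. 3. Our aim is to determine how far the guarantee can be improved *without increasing this complexity*. For independent normal sizes with nonnegative means, and with arithmetic operations counted at unit cost, we obtain the following:

- For $\varepsilon\le1/2$ and $\delta\in(0,1]$, a deterministic algorithm packs the items into at most $(1+\delta)\cdot OPT+1$ bins in $\mathcal O(n\log n+f(\delta)\cdot OPT\log(2\,OPT))$ steps, where $f$ depends only on $\delta$. For fixed $\delta$, this is $\mathcal O(n\log n)$. (→ Theorem 10)
- Consequently, $\mathcal O(n\log n)$ steps suffice for an absolute $3/2$-approximation, and for a lower bound on $OPT$ of asymptotic ratio $1+\delta$. (→ Corollaries 11 and 12)
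- For $\varepsilon<1/2$, every deterministic algorithm with an asymptotic ratio below 2 needs $\Omega(n\log n)$ comparisons, and there is no AFPTAS unless $\mathcal P=\mathcal{NP}$. Both facts separate the SBPP from the BPP. (→ Theorems 13 and 14)

The method has two main ingredients. The first is a sweep that produces a list of feasible bins in which items may be repeated, although repetitions between nearby bins are rare. The second is a rounding argument that combines constantly many such lists into one packing. It shows that a choice which is balanced within each block of constant size already satisfies Hall's matching condition for the whole instance, up to a small error.

## 2. Preliminaries and Notation

An *instance* $E$ consists of an error bound $\varepsilon\in(0,1/2]$ and items $i\in I:=\{1,\dots,n\}$ with independent sizes $c_i\sim\mathcal N(\mu_i,\sigma_i^2)$, where $\mu_i,\sigma_i\ge0$. Let $q_{1-\varepsilon}\ge 0$ be the $(1-\varepsilon)$-quantile of $\mathcal N(0,1)$, and put $v_i:=q_{1-\varepsilon}^2\sigma_i^2$. The pairs $(\mu_i,v_i)$ form the input. For $P\subseteq I$ we write $\mu(P):=\sum_{i\in P}\mu_i$, and likewise for other quantities.

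**Definition 1.** *A set $P\subseteq I$ is a pattern if $\mathbb P[\sum_{i\in P}c_i>1]\le\varepsilon$, that is, if*
$$\mu(P)+\sqrt{v(P)}\le 1. \tag{1}$$
*The minimum number of patterns that partition $I$ is denoted by $OPT(E)$.*

Every single item is assumed to be a pattern. We call $w_i:=\mu_i+v_i$ the *weight* of item $i$. Items of weight zero can be added to any bin, so we assume $w_i>0$. Since $x\le\sqrt x\le x+1/4$ on $[0,1]$, we have (cf. [3])
$$w(P)\le 3/4\ \Longrightarrow\ P\text{ is a pattern}\ \Longrightarrow\ w(P)\le1. \tag{2}$$

**Remark 1.** *Steps are counted on a real RAM. The four arithmetic operations, square roots and comparisons have unit cost, and real numbers cannot be rounded to integers. This agrees with [16, Theorem 12], where a quadratic equation is solved in constant time.*

We linearize (1) by means of a parameter, a familiar device in mean-risk optimization [11, 17]. For $t\in[0,1]$, let $\ell_i(t):=v_i+2t\mu_i$.

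**Definition 2.** *A number $t\in[0,1]$ is a type of $P\subseteq I$ if*
$$\sum_{i\in P}\ell_i(t)\le 2t-t^2\qquad\text{and}\qquad\mu(P)\le1. \tag{3}$$
*In this case, $(t,P)$ is called a typed pattern.*

For $t>0$, the first inequality in (3) implies the second.

Except in Subsect. 3.1, the items are numbered so that $\mu_1\le\dots\le\mu_n$. We write $i\prec_t j$ if $(\ell_i(t),i)$ is lexicographically smaller than $(\ell_j(t),j)$, and $i\preceq_t j$ if $i\prec_t j$ or $i=j$.

**Lemma 2.**

*(a) A set is a pattern if and only if it has a type. Its types form a closed interval.*

*(b) If $t\le t'\le t''$, $i\prec_t j$ and $i\prec_{t''}j$, then $i\prec_{t'}j$.*

*(c) Let $t$ be a type of $P$, and let $\varphi:P'\to P$ be injective with $j\preceq_t\varphi(j)$ for all $j\in P'$. Then $t$ is a type of $P'$.*

*Proof.* (a) The first inequality in (3) can be rewritten as
$$v(P)+(t-1+\mu(P))^2\le(1-\mu(P))^2 .$$
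Hence (3) defines a closed interval and implies (1). Conversely, a pattern has the type $1-\mu(P)$.

(b) For $i<j$, the function $\ell_j-\ell_i$ is non-decreasing, and $i\prec_tj$ holds exactly where it is nonnegative. Thus the order of two items changes at most once.

(c) The first inequality in (3) is preserved, which settles the case $t>0$. For $t=0$, all items involved have $v_j=0$. Then $j\preceq_0\varphi(j)$ gives $j\le\varphi(j)$, hence $\mu_j\le\mu_{\varphi(j)}$. □

Finally, we need a data structure. Jacob and Brodal [12, Theorem 1] maintain a set of at most $n$ points in the plane under insertions and deletions in amortized time $\mathcal O(\log n)$. Their structure reports an extreme point in a given direction, and the neighbors of a vertex of the convex hull, in time $\mathcal O(\log n)$.

**Lemma 3.** *A set $A\subseteq I$ can be maintained under insertions, deletions and the following query in amortized time $\mathcal O(\log n)$ per operation: given $t$, return the $\prec_t$-minimum of $A$ and the first $t'>t$, if any, at which the minimum changes.*

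*Proof.* Store the points $(\mu_i,v_i)$, $i\in A$, and keep the indices of coinciding points in a search tree. The minimum is the smallest index at the leftmost hull vertex that minimizes $v+2t\mu$. It changes when its line $\ell_i$ meets the line of the next vertex to the left on the lower hull. □

## 3. Upper Bounds

Let $ALG(E)$ denote the number of bins used by an algorithm. The closest earlier results are the following.

- Wang, Meng and Zhang [21] obtain the asymptotic ratio $1+\sqrt2$ under restrictions on the mean values.
- Breitgand and Epstein [1] sort the items by their variance-to-mean ratio. This solves the fractional problem and gives a 2-approximation.
- Cohen, Keller, Mirrokni and Zadimoghaddam [3] prove the bound $\frac94 OPT(E)+1$ for first fit and $2\cdot OPT(E)+11$ for a local search. Their ratio tends to $4/3$ when all items are small.
- Martinovic and Selch [16] prove $ALG(E)\le2\cdot OPT(E)-1$ with $\mathcal O(n\log n)$ steps.
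- Li and Yuan [15] need only the optimal number of bins, even for general distributions. However, they enlarge both the capacity and the error bound, so their bins need not satisfy (1).

Our algorithm has four parts. We bound the number of items per bin, generate a collection of patterns, select some of them, and reassign the items to the selected patterns.

### 3.1. Merging the Small Items

Fix $m\in\mathbb N$ and call an item *small* if $w_i<1/(8m)$. Sort the small items by non-increasing $v_i/w_i$. Cut this list into consecutive *groups*, closing a group as soon as its weight reaches $1/(8m)$. Let $E'$ be the instance in which each group $\Gamma$ is replaced by one item $(\mu(\Gamma),v(\Gamma))$. Every packing of $E'$ is also a packing of $E$.

The next proof adapts the sorting principle of [1], [19] and [16, Theorem 26] to bins that already contain large items.

**Lemma 4.** *Let $z:=OPT(E)$ and $\kappa:=8m+1$. Then $E'$ has at most $\kappa z$ items, each of its patterns has at most $\kappa$ items, and $OPT(E')\le z+z/(3m)+1$.*

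*Proof.* All items of $E'$ except at most one have weight at least $1/(8m)$. So the first two claims follow from (2).

Take an optimal packing of $E$, with types $t_1\ge\dots\ge t_z$. Number the small items in their sorted order. Keep the other items in place, and consider all fractional assignments $(x_{ik})$ of the small items for which each bin $k$ satisfies (3) at $t_k$. These form a nonempty polytope. Choose the point of this polytope for which $(x_{11},x_{21},\dots,x_{12},x_{22},\dots)$ is lexicographically largest.

Suppose that $x_{il}>0$ and $x_{jk}>0$ for some $i<j$ and $k<l$. Let $\gamma>0$ be sufficiently small.

- **Case 1:** $t_l>0$. Move the amount $\gamma\ell_j(t_k)>0$ of item $i$ from bin $l$ to bin $k$, and the amount $\gamma\ell_i(t_k)$ of item $j$ in the opposite direction. The first sum in (3) is unchanged in bin $k$. In bin $l$, it changes by
$$\gamma\big(\ell_i(t_k)\ell_j(t_l)-\ell_j(t_k)\ell_i(t_l)\big)=2\gamma(t_k-t_l)(\mu_iv_j-\mu_jv_i)\le0 .$$
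Both types are positive, so (3) remains valid.
- **Case 2:** $t_l=0$. Then $v_i=0$, and hence $v_j=0$. Exchanging the amount $\gamma\mu_j>0$ of item $i$ for the amount $\gamma\mu_i$ of item $j$ changes none of the sums in (3).

In both cases, $x_{ik}$ increases and all earlier coordinates are unchanged, which is a contradiction.

Thus the small items occupy the bins in sorted order, and at most $z-1$ groups meet more than one bin. Remove these groups. Each has weight below $1/(4m)$, so by (2) any $3m$ of them fit into one new bin. This gives a packing of $E'$ with at most $z+\lceil (z-1)/(3m)\rceil$ bins. □

### 3.2. Generating Patterns

From here until Lemma 9, we consider an instance with $n$ items and optimal value $OPT$ whose patterns have at most $\kappa\ge 2$ items. Let $1/\eta\ge2$ be an integer, and set
$$W:=\frac{\kappa}{\eta^2},\qquad R:=\frac{W^2}{\eta^2},\qquad H:=\frac{W^2}{\eta},\qquad\theta:=\frac{\eta^2}{\kappa R}.$$
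Let $G\ge2$ be the smallest integer with
$$(4\kappa G^H)^6\exp(-2\theta^2G)\le\tfrac12, \tag{4}$$
and put
$$\Lambda:=\frac{\kappa^2G^{2H}}{\eta},\qquad K:=\frac{\Lambda}{\eta}.$$
These constants depend only on $\kappa$ and $\eta$, and $\mathcal O_*(\cdot)$ hides factors of this kind. Instances with $n<K$ will be solved by enumeration. We therefore assume $n\ge K$, that is, $\Lambda\le\eta n$.

Suppose that every item has a *price* $y_i\in\{0,\eta,2\eta,\dots,1\}$. The *value* of a pattern $P$ is $y(P)-1$.

**Definition 3.** *A batch is a family of at most $K$ pairwise disjoint typed patterns, each of positive value, whose total value is at least $\Lambda$.*

A positive value is at least $\eta=\Lambda/K$. Hence every family of disjoint typed patterns of total value at least $\Lambda$ contains a batch.

---

**Algorithm 1** Sweep

**Input:** Prices $y$.

1. Set $u_0:=0$ and $A:=I$, and let $X$ be the empty list.
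2. For $h=1,\dots,\lfloor n/\Lambda\rfloor$:
   - Find the smallest $u_h\in[u_{h-1},1]$ for which there is a batch with all items in $A$ and all types in $[u_{h-1},u_h]$. If there is none, stop.
   - Append such a batch to $X$, in non-decreasing order of type.
   - Delete from $A$ all items that now occur in $W$ patterns of $X$.

**Output:** $X$

---

The smallest $u_h$ is well defined by Lemma 2(a). Note that the whole list $X$ is sorted by type.

**Lemma 5.** *Let $a_i$ be the number of patterns of $X$ that contain $i$. Then $X$ consists of at most $n/\Lambda$ batches, $|X|\le n/\eta$, $a_i\le W$ for all $i$, and*
$$|X|+\sum_{i\in I}y_i(1-a_i)\le OPT+2\eta n. \tag{5}$$
*Moreover, Alg. 1 can be carried out in $\mathcal O_*(n\log n)$ steps.*

*Proof.* The running time is proved in Appendix A, and the first three bounds hold by construction. Inequality (5) says that the total value of $X$ is at least $y(I)-OPT-2\eta n$. If all $\lfloor n/\Lambda\rfloor$ batches are found, this value is at least $n-\Lambda\ge y(I)-\eta n$, and we are done.

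Otherwise, the algorithm stops after $b<\lfloor n/\Lambda\rfloor$ batches. It has deleted at most $\kappa|X|/W\le\eta n$ items. Give each bin of an optimal packing a type, and then remove the deleted items. The resulting disjoint typed patterns have total value at least $y(I)-\eta n-OPT$, and their items belong to $A$ throughout.

Consider the $b+1$ intervals $[u_0,u_1),\dots,[u_{b-1},u_b),[u_b,1]$. The patterns with types in any one of them have total value below $\Lambda$. Indeed, a batch among them would contradict the minimality of $u_h$ or the stopping rule. Therefore
$$y(I)-\eta n-OPT\le(b+1)\Lambda\le b\Lambda+\eta n .$$
Since $X$ has value at least $b\Lambda$, the claim follows. □

We call Alg. 1 repeatedly and raise the prices of the items that it omits. This follows the Lagrangian approach of [18], with Zinkevich's gradient rule [22] as the update.

---

**Algorithm 2** Pattern Generation

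1. Set $\beta:=\eta/W^2$ and $\pi_i^1:=0$ for all $i\in I$.
2. For each round $r=1,\dots,R$:
   - Let $y_i^r$ be $\pi_i^r$ rounded down to a multiple of $\eta$.
   - Apply Alg. 1 to $y^r$. Denote the list by $X_r$ and its multiplicities by $a_i^r$.
   - Let $\pi_i^{r+1}$ be the point of $[0,1]$ closest to $\pi_i^r+\beta(1-a_i^r)$.

**Output:** $X_1,\dots,X_R$

---

All prices are multiples of $\beta$, so they can be handled as integers. Define
$$B:=\sum_{r=1}^R|X_r|,\qquad \bar a_i:=\frac1R\sum_{r=1}^Ra_i^r,\qquad U:=\sum_{i\in I}\max\{0,1-\bar a_i\}.$$

**Lemma 6.** *We have $B/R+U\le OPT+4\eta n$.*

*Proof.* Fix $i\in I$ and $\xi\in\{0,1\}$. Because $|1-a_i^r|\le W$,
$$(\pi_i^{r+1}-\xi)^2\le(\pi_i^r-\xi)^2+2\beta(\pi_i^r-\xi)(1-a_i^r)+\beta^2W^2 .$$
Summing over $r$ gives
$$\frac1R\sum_{r}(\xi-\pi_i^r)(1-a_i^r)\le\frac1{2\beta R}+\frac{\beta W^2}{2}=\eta .$$
Furthermore, $(\pi_i^r-y_i^r)(1-a_i^r)\le\eta$. Maximizing over $\xi$, we obtain
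$$\max\{0,1-\bar a_i\}\le\frac1R\sum_ry_i^r(1-a_i^r)+2\eta .$$
It remains to sum over $i$ and to apply (5) to every round. □

### 3.3. Selecting Patterns

We want to keep about one in $R$ of the generated patterns. Merge $X_1,\dots,X_R$ into one list of $B$ typed patterns, sorted by type, preserving the order within each $X_r$. Repeated patterns count as different entries.

An entry $(t,P)$ provides one *slot* $(t,i)$ for each $i\in P$, and $i$ is the *owner* of this slot. Thus item $i$ owns $R\bar a_i\le RW$ slots. An item $g$ *fits* the slot $(t,i)$ if $g\preceq_t i$. By Lemma 2(c), a bin remains feasible when its slots are left empty or are filled with distinct items that fit them.

For a *scale* $s\in\{1,G,\dots,G^{H-1}\}$, cut the list after every $s$ entries into *fine blocks*, and after every $Gs$ entries into *coarse blocks*. A pair of slots with the same owner is *critical* if the slots lie in the same coarse block but in different fine blocks.

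There are at most $n(RW)^2/2$ pairs with the same owner. The partitions are nested, so each pair is critical for at most one scale. By counting, we find in $\mathcal O_*(n)$ steps a scale with at most
$$\frac{nR^2W^2}{2H}=\frac{\eta nR^2}{2} \tag{6}$$
critical pairs. We fix this scale.

Let $C_1,\dots,C_p$ be the coarse blocks. Put $\tau_0:=0$ and let $\tau_j$ be the largest type in $C_j$, so that all types in $C_j$ lie in $[\tau_{j-1},\tau_j]$. For items $g,g'$, let $Q_j(g,g')$ be the set of slots $(t,i)$ of $C_j$ that satisfy at least one of the conditions
$$g\preceq_t i\quad\text{or}\quad g'\preceq_t i, \tag{7}$$
$$g\preceq_{\tau_{j-1}}i\quad\text{and}\quad g'\preceq_{\tau_j}i. \tag{8}$$

A *selection* chooses one round $r$ for each fine block and keeps the entries of that block which come from $X_r$, together with their slots. A *conflict* is a pair of selected slots with the same owner in the same coarse block.

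**Lemma 7.** *A selection with the following properties can be computed deterministically in $\mathcal O_*(n)$ steps.*

*(i) At most $B/R+2\eta n$ entries are selected.*

*(ii) For all $g_0,\dots,g_p\in I$, the set $Q=\bigcup_{j=1}^pQ_j(g_{j-1},g_j)$ contains at least $|Q|/R-2\eta n$ selected slots.*

*(iii) There are at most $2\eta n$ conflicts.*

*Proof.* We use uniform sampling for a small family of sets, in the spirit of [20], separately in each coarse block.

**Step 1: Counting the sets.** Let $C_j$ have $N\le\kappa G^H$ slots. Conditions (7) and (8) involve an item $g$ only through at most $3N$ comparisons of the form $g\preceq_u i$. Their outcomes are determined by two pieces of information:

- the face containing $(\mu_g,v_g)$ in the arrangement of the lines $\{(\mu,v):v+2u\mu=\ell_i(u)\}$;
- the set of owners $i$ in $C_j$ with $g\le i$.

An arrangement of $3N$ lines has at most $2(3N)^2+1$ faces of all dimensions. This leaves at most $(18N^2+1)(N+1)\le38N^3$ possibilities for $g$, and equally many for $g'$. By enumerating them, we obtain in $\mathcal O_*(1)$ steps a family $\mathcal Q_j$ that contains every $Q_j(g,g')$ and satisfies
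$$|\mathcal Q_j|+1\le1444N^6+1\le(4\kappa G^H)^6 .$$

**Step 2: A random selection.** Choose the rounds of the fine blocks independently and uniformly. Then every entry is selected with probability $1/R$. Put $\lambda:=\theta\kappa Gs$. Call the choice within $C_j$ *balanced* if at most $|C_j|/R+\lambda$ entries of $C_j$ are selected and every $Q'\in\mathcal Q_j$ contains at least $|Q'|/R-\lambda$ selected slots.

Each of these counts is a sum of at most $G$ independent variables with values in $[0,\kappa s]$. By Hoeffding's inequality [9], each requirement fails with probability at most
$$\exp\big(-2\lambda^2/(G\kappa^2s^2)\big)=\exp(-2\theta^2G).$$
By (4), the choice within $C_j$ is balanced with probability at least $1/2$.

**Step 3: The expected number of conflicts.** A critical pair is selected with probability $1/R^2$. By (6), these pairs contribute at most $\eta n/2$.

Now consider two slots with the same owner in one fine block. They can both be selected only if they come from the same round, and then the probability is $1/R$. They belong to different batches, because the patterns of a batch are disjoint. Hence the fine block contains the last entry of some batch. There are at most $Rn/\Lambda$ such fine blocks, so these pairs contribute at most
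$$\frac{Rn}{\Lambda}\cdot\frac{(\kappa s)^2}{2}\cdot\frac1R\le\frac{\eta n}{2}.$$

**Step 4: The deterministic choice.** In each coarse block, enumerate the at most $R^G$ choices and take a balanced one with the fewest conflicts. Balanced choices have probability at least $1/2$, so this number is at most twice the expected number of conflicts in the block. Step 3 now gives (iii). Finally, $B\le Rn/\eta$ implies
$$p\lambda\le\theta\kappa(B+Gs)\le\eta n+G^H\le2\eta n,$$
which gives (i) and (ii). □

### 3.4. Assigning the Items

Many items may own no selected slot, and others may own several. The next lemma shows that this can be repaired by moving items into the slots of other owners.

**Lemma 8.** *For the selection of Lemma 7, there is a matching of items to selected slots that they fit which leaves at most $U+4\eta n$ items unmatched.*

*Proof.* By the deficiency form of Hall's theorem, it suffices to show the following for every nonempty $L\subseteq I$: there are at least $|L|-U-4\eta n$ selected slots that some item of $L$ fits.

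For $j=0,\dots,p$, let $g_j$ be the $\prec_{\tau_j}$-minimum of $L$. Define
$$Q:=\bigcup_{j=1}^pQ_j(g_{j-1},g_j),\qquad L^\star:=\{i\in I: g_j\preceq_{\tau_j}i\text{ for }j=0,\dots,p\}\supseteq L .$$
Every slot with an owner in $L^\star$ satisfies (8) and so belongs to $Q$. By Lemma 7(ii), the number of selected slots in $Q$ is at least
$$\sum_{i\in L^\star}\bar a_i-2\eta n\ \ge\ |L^\star|-U-2\eta n. \tag{9}$$

Call a slot $(t,i)\in Q$ *lost* if no item of $L$ fits it, that is, if $i\prec_tg$ for all $g\in L$. A lost slot violates (7), so it satisfies (8). We make two observations.

- *The owner of a lost slot belongs to $L^\star\setminus L$.* Let $(t,i)$ be a lost slot in $C_j$. Since $i$ fits this slot, $i\notin L$. Let $h\le j-1$, so that $\tau_h\le\tau_{j-1}\le t$. We have $i\prec_tg_{j-1}$. If also $i\prec_{\tau_h}g_{j-1}$, then Lemma 2(b) would give $i\prec_{\tau_{j-1}}g_{j-1}$, contrary to (8). Hence $g_h\preceq_{\tau_h}g_{j-1}\preceq_{\tau_h}i$. For $h\ge j$, the same argument with $t\le\tau_j\le\tau_h$ gives $g_h\preceq_{\tau_h}g_j\preceq_{\tau_h}i$.
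- *All lost slots of one owner lie in the same coarse block.* Suppose that $(t,i)$ in $C_j$ and $(t',i)$ in a later block are both lost. Then $t\le\tau_j\le t'$, $i\prec_tg_j$ and $i\prec_{t'}g_j$. Lemma 2(b) gives $i\prec_{\tau_j}g_j$, again contrary to (8).

An owner of $x\ge1$ selected lost slots therefore causes at least $\binom x2\ge x-1$ conflicts. By Lemma 7(iii), at most $|L^\star|-|L|+2\eta n$ selected slots are lost. Subtracting this number from (9) completes the proof. □

**Lemma 9.** *A packing with at most $OPT+11\eta n$ bins can be computed in $\mathcal O_*(n\log n)$ steps.*

*Proof.* Apply Alg. 2 and Lemma 7. Then perform $1/\eta$ phases of the Hopcroft–Karp algorithm [10] on the graph of Lemma 8. Each phase increases the length of a shortest augmenting path, so afterwards every augmenting path contains at least $1/\eta$ matching edges. A family of disjoint augmenting paths thus has at most $\eta n$ members, and the matching is within $\eta n$ of maximum size.

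The graph is not constructed explicitly. Instead, we follow Efrat, Itai and Katz [5]. In the breadth-first search, which starts at the unmatched slots, the items not yet reached are stored as in Lemma 3. To scan a slot $(t,i)$, we remove the $\prec_t$-minimum repeatedly, as long as it fits. The depth-first search uses one such structure for each layer and deletes an item when it is visited. In both searches, every query either deletes an item or finishes a slot. There are $\mathcal O_*(n)$ slots, so a phase takes $\mathcal O_*(n\log n)$ steps.

Open one bin for each selected entry and fill it with the items matched to its slots. Give every unmatched item its own bin. This packing is feasible by Lemma 2(c). By Lemmas 6–8, its number of bins is at most
$$\Big(\frac BR+2\eta n\Big)+(U+4\eta n)+\eta n\le OPT+11\eta n .$$
□

We now return to arbitrary instances.

---

**Algorithm 3** Approximation Scheme

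**Input:** Instance $E$ of the SBPP, accuracy $\delta\in(0,1]$.

1. Set $m:=\lceil1/\delta\rceil$, $\kappa:=8m+1$ and $\eta:=1/(17m\kappa)$.
2. Construct $E'$ as in Subsect. 3.1, and sort its items by mean.
3. If $E'$ has fewer than $K$ items, pack it optimally by enumeration. Otherwise, pack it as in Lemma 9.
4. Replace each group by its members.

**Output:** a feasible packing of $E$

---

**Theorem 10.** *Let $E$ be an instance with independent normal sizes, nonnegative means and $\varepsilon\in(0,1/2]$. For every $\delta\in(0,1]$, the deterministic Alg. 3 satisfies*
$$ALG(E)\le(1+\delta)\cdot OPT(E)+1 .$$
*With $z:=OPT(E)\le n$, it takes $\mathcal O(n\log n+f(\delta)\,z\log(2z))$ steps, where $f(\delta)\le2^{2^{\operatorname{poly}(1/\delta)}}$.*

*Proof.* By Lemma 4, the instance $E'$ has $n'\le\kappa z$ items. Lemmas 4 and 9 give
$$ALG(E)\le OPT(E')+11\eta n'\le z+\frac z{3m}+1+\frac{11z}{17m}\le(1+\delta)z+1 .$$
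Steps 2 and 4 take $\mathcal O(n\log n)$ operations, and Step 3 takes $\mathcal O_*(n'\log(2n'))$.

The numbers $W,R,H,1/\theta$ are polynomially bounded in $1/\delta$, and by (4) so is $G$. Hence $G^H$, $\Lambda$, $K$ and the pool size in Appendix A are at most $2^{\operatorname{poly}(1/\delta)}$. Every enumeration in the algorithm is at most exponential in a polynomial of these quantities. □

**Corollary 11.** *Under the same assumptions, a packing with at most $\frac32\cdot OPT(E)$ bins can be computed in $\mathcal O(n\log n)$ steps.*

*Proof.* If $I$ is a pattern, use one bin. Otherwise $z\ge2$, and Alg. 3 with $\delta=1/4$ uses at most $\lfloor5z/4\rfloor+1$ bins. This number is 3 for $z=2$, it is 4 for $z=3$, and it is at most $3z/2$ for $z\ge4$. □

The SBPP contains the BPP as the case $\sigma_i=0$, so the absolute ratio $3/2$ cannot be improved in polynomial time unless $\mathcal P=\mathcal{NP}$. Note also that $\lfloor3z/2\rfloor\le2z-1$ for all $z\geq 1$, with strict inequality for $z\ge3$.

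## 4. Lower Bounds

### 4.1. A Lower Bound for the Optimal Value

The strongest lower bound in [16] is computed in $\mathcal O(n\log n)$ steps and has worst-case ratio exactly 2, see [16, Lemma 14]. Theorem 10 improves this ratio as well.

**Corollary 12.** *Under the assumptions of Theorem 10 and for fixed $\delta$, a number $lb$ with $lb\le OPT(E)\le(1+\delta)\cdot lb+1$ can be computed in $\mathcal O(n\log n)$ steps.*

*Proof.* Take $lb:=(ALG(E)-1)/(1+\delta)$. □

### 4.2. Lower Bounds for the Computational Effort

Let $\varepsilon<1/2$, so that the $v_i$ can take arbitrary nonnegative values. Both of the following constructions use the strict convexity of the curve $v=(1-\mu)^2$, which bounds the feasible region.

**Theorem 13.** *Let $\varepsilon\in(0,1/2)$, $\rho\in[1,2)$ and $C\ge0$ be fixed. In the model of Remark 1, every deterministic algorithm that always returns a packing with at most $\rho\cdot OPT(E)+C$ bins needs $\Omega(n\log n)$ comparisons in the worst case.*

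*Proof.* For $t\in(0,1/4]$, let $J(t)$ be the item with $\mu=(1-t)/2$ and $v=t^2/2$. One such item fits into a bin by (2), whereas three do not, because $\mu\ge3/8$. A pair $P=\{J(t),J(t')\}$ has $\mu(P)<1$ and
$$v(P)-(1-\mu(P))^2=(t-t')^2/4 .$$
So it is a pattern if and only if $t=t'$.

Let $n=2m$ and $t_j:=j/(4m)$. For a permutation $\pi$ of $\{1,\dots,m\}$, consider the instance
$$J(t_1),\dots,J(t_m),\ J(t_{\pi(1)}),\dots,J(t_{\pi(m)}).$$
Its optimal value is $m$. The algorithm must therefore form at least $b:=\lceil(2-\rho)m-C\rceil$ pairs, where $b\ge1$ for large $m$. Each pair determines one value of $\pi$. A fixed partition of the indices is thus an admissible output for at most $(m-b)!$ permutations, and the algorithm has at least $m!/(m-b)!\ge b!$ different outputs.

The output partition is determined by the outcomes of the comparisons, and each comparison has at most three outcomes. Hence some input requires at least $\log_3(b!)=\Omega(n\log n)$ comparisons. □

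Together, Theorems 10 and 13 show that the deterministic complexity of achieving any fixed asymptotic ratio in $(1,2)$ is $\Theta(n\log n)$ in this model. The last result concerns the dependence on the accuracy, in the usual bit model.

**Theorem 14.** *Let $\varepsilon\in(0,1/2)$, and let the $\mu_i$ and $v_i$ be given as rational numbers. Unless $\mathcal P=\mathcal{NP}$, neither of the following exists:*

*(a) a scheme that uses at most $(1+\delta)\cdot OPT(E)+C(1/\delta)$ bins, for some polynomial $C$, and runs in time polynomial in the input length and $1/\delta$;*

*(b) a polynomial-time algorithm that uses at most $OPT(E)+OPT(E)^{1-c}$ bins, for some fixed $c\in(0,1)$.*

*Proof.* In the $\mathcal{NP}$-complete 3-Partition problem [8], we are given integers $b_1,\dots,b_{3m}\in(T/4,T/2)$ with sum $mT$. The question is whether they can be split into triples of sum $T$.

For $N\in\mathbb N$ and $j=1,\dots,N$, put $t_j:=(N+j)/(10N)$. The $j$-th *copy* consists of the $3m$ items
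$$\mu_{ij}:=\frac{1-t_j}{3},\qquad v_{ij}:=\frac{t_j^2}{3}+\frac{b_i-T/3}{1000N^2T},\qquad i=1,\dots,3m .$$
These items have $v_{ij}>0$ and weight below $3/4$. Since $\mu_{ij}\ge4/15$, no bin holds four of them. A triple $P$ with parameters $t,t',t''$ and numbers $b,b',b''$ satisfies $\mu(P)<1$ and
$$v(P)-(1-\mu(P))^2=\frac{(t-t')^2+(t-t'')^2+(t'-t'')^2}{9}+\frac{b+b'+b''-T}{1000N^2T}.$$
If $P$ meets different copies, the first term is at least $1/(450N^2)$ and the second exceeds $-1/(1000N^2)$. Hence a triple is a pattern if and only if it lies in one copy and $b+b'+b''\le T$.

For a yes-instance, we have $OPT=Nm$. For a no-instance, each copy contains at most $m-1$ disjoint feasible triples. A packing then has $x\le N(m-1)$ triples, and its number of bins is at least
$$x+\frac{3Nm-3x}{2}\ge Nm+\frac N2 .$$

In case (a), choose $\delta=1/(4m)$ and $N>4C(4m)$. In case (b), choose $N>(2m)^{1/c}$. In both cases $N$ can be taken polynomial in $m$, and the algorithm uses fewer than $Nm+N/2$ bins exactly on the yes-instances. □

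## 5. Conclusions

For independent normal sizes with nonnegative means and $\varepsilon\le1/2$, we have improved the guarantee $2\cdot OPT-1$ of [16] to $(1+\delta)\cdot OPT+1$, and to $\frac32\cdot OPT$ in absolute terms. For fixed $\delta$, the algorithm is deterministic and retains the complexity $\mathcal O(n\log n)$. For $\varepsilon<1/2$, this dependence on $n$ is optimal among deterministic algorithms in the model of Remark 1, and an AFPTAS would imply $\mathcal P=\mathcal{NP}$.

The constants in Alg. 3 are far too large for computation, so it does not replace the heuristics of [16] in practice. Two questions remain open here. The first is whether $f(\delta)$ can be reduced to a single exponential. The second is whether the ratio $3/2$ can be reached by an $\mathcal O(n\log n)$ method with small constants.

## Appendix A. Theoretical Background for Lemma 5

We show that Alg. 1 can be carried out deterministically in $\mathcal O_*(n\log n)$ steps. Put $d:=\kappa K$, which bounds the number of items in a batch. Divide $A$ into $1/\eta+1$ *classes* of equal price, and store each class as in Lemma 3. The *front* of a class at $t$ is the ordered list of its first $d$ items with respect to $\prec_t$, or of all its items if there are fewer.

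**Step 1: Only the fronts are needed.** Suppose that a pattern $(t,P)$ of a batch contains an item $i$ outside the front of its class at $t$. This front has $d$ items, and the batch uses at most $d-1$ of them. Replace $i$ by an unused one. This preserves disjointness and values, and it preserves the type by Lemma 2(c). By repetition, we obtain a batch with the same types in which every pattern lies in the union of the fronts at its own type.

**Step 2: Stages and candidates.** The search for the $h$-th batch starts at $u_{h-1}$ and proceeds in *stages*. A stage starting at $t_0$ covers $[t_0,t_1)\cap[0,1]$, where $t_1>t_0$ is the first parameter at which some front changes, or $t_1=\infty$.

To compute a front and its next change, we temporarily extract up to $d-1$ minima from the class and query the remainder. The front changes as soon as two of its items change their order or the minimum of the remainder changes. By Lemma 3, all fronts and $t_1$ are found in amortized time $\mathcal O_*(\log n)$.

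Consider each subset $P$ of the union of the fronts that has positive value and has a type in the stage. Form the *candidate* $(t,P)$, where $t$ is the smallest such type. There are $\mathcal O_*(1)$ candidates per stage, and each type is found from a quadratic equation.

We process the candidates in non-decreasing order of type. If the stage is exhausted, we continue at $t_1$, or stop if $t_1>1$. The search ends as soon as the candidates processed since its start contain a batch. Let $u$ be the type of the last candidate. By Step 1, any batch with all types in $[u_{h-1},u)$ would yield a batch of candidates with types below $u$, and the search would have ended earlier. Hence $u=u_h$. For the same reason, the search fails only if no batch exists.

**Step 3: A pool of constant size.** It is not necessary to store all processed candidates. A *sunflower* is a family of sets whose pairwise intersections all equal the same set, called the core. By Erdős and Rado [6], more than $k!\,d^k$ distinct sets of cardinality $k$ contain a sunflower with $d+1$ members.

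Each search starts with an empty *pool*. A candidate is inserted unless its item set is already present. Whenever $d+1$ members of equal value and cardinality form a sunflower, one of them is discarded. There are at most $\kappa/\eta$ positive values, so the pool never has more than $(\kappa^2/\eta)\,\kappa!\,d^\kappa+1$ members.

Suppose that a batch uses a pattern $P$ that is being discarded. Its other patterns contain fewer than $d$ items, and they avoid the core, which is a subset of $P$. They therefore avoid one of the $d$ remaining members of the sunflower, and this member can replace $P$. Performing these replacements in chronological order shows that the pool contains a batch whenever the processed candidates do. Updating the pool and testing it for a batch take $\mathcal O_*(1)$ steps by enumeration.

**Step 4: The number of stages.** At most $n/\Lambda+1$ stages end with a batch or with the end of the sweep. Every other stage ends with the change of a front, while $A$ stays the same. We count these stages by the sampling argument of Clarkson and Shor [2]. Randomness is used only in this analysis.

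Fix a class with initially $n_0$ items, and let $Z$ contain each of them independently with probability $1/d$. At the start $t$ of every stage, record the $\prec_t$-minimum of $A\cap Z$, as long as this set is nonempty.

The parameter $t$ never decreases, and $A$ never grows. Hence the recorded sequence has no subsequence $i,j,i,j$ with $i\ne j$. Otherwise, both items would belong to $A$ at the first three of these moments, and their order would change twice, contrary to Lemma 2(b). A sequence on $x\ge1$ symbols without such a subsequence and without equal neighbors has length at most $2x-1$, see [4]. So the recorded minimum changes at most $2|Z|$ times, which is $2n_0/d$ in expectation.

Now consider a stage that ends with a change of the front of this class. Let $i\neq j$ be the items at the first position where the old and the new front differ. With probability at least
$$d^{-2}(1-1/d)^{d-1}\ge 1/(\mathrm e d^2),$$
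the set $Z$ contains $i$ and $j$ but none of the at most $d-1$ items before this position. In that event, the recorded minimum changes from $i$ to $j$. The number of such stages is therefore at most $\mathrm e d^2\cdot2n_0/d\le6dn_0$.

Summing over the classes gives at most $6dn+n/\Lambda+1$ stages, each of amortized cost $\mathcal O_*(\log n)$. The deletions from $A$ cost $\mathcal O(n\log n)$ in total. This completes the proof of Lemma 5. □
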